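# Automated Model Selection on Overlapping Exponential-Family Mixtures by Regularized Harmony Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**— The Bayesian Ying-Yang (BYY) harmony function of a finite mixture is the log likelihood minus the mean posterior entropy. It is used for automated model selection (AMS): superfluous components should lose their weight while the parameters are learned. We give the entropy a small weight $\lambda_N$, where $N$ is the sample size, and prove AMS with no condition on the overlap. The true mixture is fixed and the component parameters range over a compact convex set. For Gaussian components with known covariance and for Poisson components, if $\lambda_N\sqrt N\ln N\to\infty$, continuous-time gradient learning from a random start with sufficiently many components converges, with high probability, to a mixture with exactly the true number of components. We also analyze the global maximizer over a fixed, excessive number of components, in first-order identifiable exponential families whose density ratios have finite variance. For it, the same condition is necessary and sufficient, and we find the limiting probability of AMS at the threshold. With two or more true components, this maximizer has the right order and is asymptotically efficient if and only if $1/(\sqrt N\ln N)\ll\lambda_N\ll1/\sqrt N$.

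## I. Introduction

Fitting a finite mixture requires both the number $k^*$ of its components and their parameters. The classical solution fits one model for each candidate order and compares the fits by a penalized likelihood [1], [2]. BYY harmony learning [3], [4] proposes a single run instead. It starts with $k>k^*$ components, climbs one objective function, and expects $k-k^*$ mixing proportions to vanish. This behavior is called automated model selection (AMS).

Ma [5] analyzed AMS by writing the harmony function as the log likelihood minus the mean posterior entropy. For an infinite sample, he proved that its global maximizer has the right order when the true components do not overlap, and gave a perturbation argument for weak overlap. He also found that overlap biases the estimates. The same function was studied as the conditional classification likelihood by Baudry [6], who added a penalty to select the order. To remove the bias, the entropy has been multiplied by a factor $\lambda<1$ [7], [8], [9]. The experiments in [8], [9] suggest that one can then obtain both the right order and the maximum likelihood estimates. Three questions remain. Does AMS survive strong overlap? Does a learning rule, which is only a local search, achieve it? How large should $\lambda$ be?

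Other approaches do not answer these questions. Penalties that merge or delete components are order consistent [10], [11], [12], but the guarantees concern a maximizer and not the output of an algorithm. Gassiat and Naulet [13] stress how little is known about penalized likelihood as it is actually computed when the components overlap. Computable order estimates exist, based on other principles [13], [14]. Without a penalty, the nonparametric likelihood maximizer for a finite Gaussian mixture has a number of components that is bounded in probability [15]. Over-parameterized gradient EM converges from a random start for well-separated Gaussians [16], and population EM does so on the line without separation [17]. These results allow several fitted components to represent one true component, so they do not give the order.

In this paper, we answer the three questions for small $\lambda$, a fixed true mixture and a compact parameter set. Our main result, Theorem 3, concerns Gaussian components with known covariance and Poisson components. It shows that a gradient flow started at random, with enough components, ends with exactly $k^*$ of them. It needs no separation, no merging step and no pruning threshold. To our knowledge, this is the first result of its kind for a likelihood-based learning rule. Under a finite variance condition, we also determine exactly the sequences $\lambda_N$ for which the global maximizer combines AMS with efficiency.

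Section II introduces the regularized harmony function and our conditions. Section III finds the threshold for AMS under global maximization. Section IV treats local maxima and gradient learning. Section V analyzes the deviation error, and Section VI concludes.

## II. The Regularized Harmony Function

### A. The Model

The components belong to an exponential family
$$q_\theta(x)=\exp\{\theta^\top T(x)-A(\theta)\}\tag{1}$$
with respect to a measure $\mu$, whose natural parameter space $\mathcal N\subset\mathbb R^d$ is open. We fix a compact convex set $\Omega\subset\mathcal N$.

A mixture is a list $\Theta=\{\alpha_j,\theta_j\}_{j=1}^k$ with $\theta_j\in\Omega$, $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Its *order* is the number of positive $\alpha_j$, so repeated components are counted separately. We identify lists that differ only by relabeling or by components of zero weight. We write $\int f\,d\Theta=\sum_j\alpha_jf(\theta_j)$ and
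$$q_\Theta=\sum_j\alpha_jq_{\theta_j},\qquad p_j=\frac{\alpha_jq_{\theta_j}}{q_\Theta},\qquad I_\Theta=-\sum_jp_j\ln p_j .\tag{2}$$

The true mixture $\Theta^*$ has $k^*$ positive proportions and distinct parameters $\theta_i^*$ in the interior of $\Omega$. The sample $x_1,\dots,x_N$ is drawn independently from $q_*=q_{\Theta^*}$. Let $P$ denote expectation under $q_*$ and $P_N$ the sample average. The *regularized harmony function* is
$$J_\lambda(\Theta)=L(\Theta)-\lambda E(\Theta),\qquad L(\Theta)=P_N\ln q_\Theta,\qquad E(\Theta)=P_NI_\Theta .\tag{3}$$
For $\lambda=1$ it is the harmony function of [5]. Below, $\lambda=\lambda_N$ is a deterministic sequence.

We shall work with the gradient function of the likelihood [18],
$$D_\Theta(\theta)=P_N[q_\theta/q_\Theta]-1,\qquad D_*=D_{\Theta^*}.\tag{4}$$
By its definition and the inequality $\ln z\le z-1$,
$$\int D_\Theta\,d\Theta=0,\qquad L(\Theta')-L(\Theta)\le\int D_\Theta\,d\Theta' .\tag{5}$$

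### B. The Conditions

**(C1)** For any finitely many distinct $\theta_j\in\Omega$, the functions $q_{\theta_j}$ and their first partial derivatives in $\theta$ are linearly independent.

This first-order identifiability is assumed throughout. It is a standard property of the Poisson family and of the Gaussian family with known or unknown covariance (see [19] for the latter). It implies that finite mixtures are identifiable and that $\nabla^2A$ is positive definite.

**(C2)** For a given $\beta\in(1,2]$, each $\theta\in\Omega$ has an index $i$ with $\theta_i^*+\beta(\theta-\theta_i^*)\in\mathcal N$. We put $\gamma=1-1/\beta$.

By compactness, (C2) always holds for some $\beta>1$. The case $\beta=2$, $\gamma=1/2$ gives $q_\theta/q_*$ a finite variance. It is automatic when $\mathcal N=\mathbb R^d$. For Gaussians with unknown covariance, it means that each admissible $\Sigma$ satisfies $\Sigma\prec2\Sigma_i^*$ for some $i$.

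**(C3)** $\mathcal N=\mathbb R^d$, $\Omega=[-R,R]^d$, and every polynomial in the mean $m(\theta)=\nabla A(\theta)$ equals $\int\varphi\,q_\theta\,d\mu$ for some polynomial $\varphi$ in $T(x)$.

This condition is needed only for the results on local maxima and gradient learning. It holds for Gaussians with known covariance, by Hermite polynomials, and for Poisson components, by falling factorials. None of the three conditions restricts the overlap.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line. They depend on the family, $\Omega$, $\Theta^*$ and $\beta$, and in Section III also on $k$, but never on $N$ or $\lambda$. The constant $\lambda_0$ is reduced finitely many times. We use without comment that the sample mean of a fixed integrable function is bounded by a constant w.h.p. Norms $\|\cdot\|_{C^n}$ are taken over $\Omega$.

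### C. Two Preliminary Lemmas

Let $W=1+|T(x)|$. For all $\theta\in\Omega$, all mixtures $\Theta$ and all multi-indices $a$, Eq.(1) gives
$$|\ln(q_\theta/q_\Theta)|\le CW,\qquad|\partial_\theta^aq_\theta|\le C_aW^{|a|}q_\theta .\tag{6}$$
We give the $k^*$-component model the coordinates $(\alpha_1,\dots,\alpha_{k^*-1},\theta_1,\dots,\theta_{k^*})$ and let $U$ be a small closed ball about $\Theta^*$ in it. At $\Theta^*$, we put
$$S=\nabla_\Theta\ln q_\Theta,\qquad F=P[SS^\top],\qquad b=P[\nabla_\Theta I_\Theta].$$
The Fisher information $F$ is positive definite by (C1).

**Lemma 1.** If $U$ is small enough, there is a function $B(x)\ge1$ such that $P[B^\beta W^n]<\infty$ for all $n$, and $q_\theta/q_\Theta\le B$ for all $\theta\in\Omega$ and $\Theta\in U$. Moreover, $\zeta:=\|D_*\|_{C^3}=O_P(N^{-\gamma})$.

*Proof:* With $i$ as in (C2), we have $q_*(q_\theta/q_*)^\beta\le C_\theta\,q_{\theta_i^*+\beta(\theta-\theta_i^*)}$. Since $\mathcal N$ is open, $P[(q_\theta/q_*)^\beta e^{\epsilon W}]<\infty$ for some $\epsilon=\epsilon(\theta)>0$. Moving $\theta$, or moving $\Theta$ near $\Theta^*$, by a distance $\rho$ changes the corresponding density by a factor of at most $e^{C\rho W}$. Covering $\Omega$ by finitely many small balls and then shrinking $U$ gives $B$.

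Because $P[q_\theta/q_*]=1$, the function $D_*$ and each of its derivatives are averages of independent centered variables $Y_t$ with bounded $\beta$-th moments. The inequality $\mathbb E|\sum Y_t|^\beta\le2\sum\mathbb E|Y_t|^\beta$ of [20] gives $\mathbb E|\partial^aD_*(\theta)|\le C_aN^{-\gamma}$. Sobolev's inequality bounds $\zeta$ by $C\sum_{|a|\le d+4}\int_\Omega|\partial^aD_*|\,d\theta$, and the claim follows. **Q. E. D.**

**Lemma 2.** If $U$ and then $\lambda_0$ are small enough, the following holds w.h.p. The maps $E$ and $\Theta\mapsto D_\Theta\in C^3$ are $C$-Lipschitz on $U$. For $0\le\lambda\le\lambda_0$, the Hessian of $J_\lambda$ on $U$ has all eigenvalues below $-c$, and $J_\lambda$ has a unique stationary point $\tilde\Theta$ in $U$, which satisfies
$$|\tilde\Theta-\Theta^*|+\|D_{\tilde\Theta}\|_{C^3}\le C(\zeta+\lambda).\tag{7}$$
Also, for any $\lambda_N\ge0$, any stationary points $\Theta_N\in U$ of $J_{\lambda_N}$ that tend to $\Theta^*$ in probability satisfy
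$$(F+o_P(1))(\Theta_N-\Theta^*)=P_NS-\lambda_N(b+o_P(1)).\tag{8}$$

*Proof:* On $U$, the derivatives of $\ln q_\Theta$ and $I_\Theta$ are bounded by constant multiples of powers of $W$. Those of $q_\theta/q_\Theta$ are bounded by $B$ times such functions. This gives the Lipschitz bounds and a bounded Hessian for $E$. It also shows that the Hessian of $L$ is within $C|\Theta-\Theta^*|+o_P(1)$ of $-F$.

The entries of $\nabla L(\Theta^*)=P_NS$ are $D_*(\theta_i^*)-D_*(\theta_{k^*}^*)$ and $\alpha_i^*\nabla D_*(\theta_i^*)$. Hence $|\nabla J_\lambda(\Theta^*)|\le C(\zeta+\lambda)$, and strong concavity gives $\tilde\Theta$ and Eq.(7). Eq.(8) is the Taylor expansion of $\nabla L(\Theta_N)=\lambda_N\nabla E(\Theta_N)$. **Q. E. D.**

The point $\tilde\Theta$ is the estimate available to someone who knows $k^*$ and a neighborhood of $\Theta^*$. We show next that this knowledge is unnecessary.

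## III. The AMS Property under Global Maximization

An extra component of small weight $s$ can gain about $sN^{-1/2}$ in likelihood by fitting noise, while it costs about $\lambda s\ln(1/s)$ in entropy. The relevant weights are near $N^{-1/2}$, which suggests a threshold at $\lambda\asymp1/(\sqrt N\ln N)$.

To state this precisely for $\beta=2$, let $Z$ be the centered Gaussian process on $\Omega$ with covariance $P[z_\theta z_{\theta'}]$, where
$$z_\theta=q_\theta/q_*-1-P[Sq_\theta/q_*]^\top F^{-1}S.\tag{9}$$

**Theorem 1.** Assume (C1) and (C2), and fix $k>k^*$. Let $\mathcal A_N$ be the event that every global maximizer of $J_{\lambda_N}$ over $k$ components has order $k^*$. There is $\lambda_0>0$ such that, for $\lambda_N\in[0,\lambda_0]$:

(a) If $\lambda_NN^\gamma\ln N\to\infty$, then w.h.p. $\tilde\Theta$ is the only global maximizer. In particular, $\Pr(\mathcal A_N)\to1$.

(b) If $\beta=2$ and $\lambda_N\sqrt N\ln N\to\kappa\in(0,\infty)$, then
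$$\Pr(\mathcal A_N)\to\Pr\Big(\max_\Omega Z\le\kappa/2\Big)\in(0,1).$$
If $\beta=2$ and the limit is $\kappa=0$, then $\limsup\Pr(\mathcal A_N)\le1/2$.

*Proof:* In Steps 1 and 2 we assume $\lambda\ge cN^{-\gamma}/\ln N$, which covers (a) and the case $\kappa>0$ of (b).

*Step 1: localization.* Move each $\theta_j$ to a $1/N$-net of $\Omega$, and replace the proportions by ones proportional to $\lceil N\alpha_j\rceil$. The resulting $\Theta'$ lies in a fixed set of at most $N^C$ mixtures, and $q_\Theta\le(1+k/N)e^{CW/N}q_{\Theta'}$. Each $e^{N(L(\Theta')-L(\Theta^*))}$ has mean one. By Markov's inequality and a union bound, w.h.p. $\max L-L(\Theta^*)\le C\ln N/N$.

A global maximizer $\Theta$ has $J_\lambda(\Theta)\ge J_\lambda(\Theta^*)$. Since $\gamma\le1/2$, it follows that
$$L(\Theta)\ge L(\Theta^*)-\lambda\ln k^*,\qquad E(\Theta)\le E(\Theta^*)+CN^{-\gamma}\ln^2N.\tag{10}$$

On the compact parameter set, $L$ and $E$ converge uniformly to continuous limits $\bar L$ and $\bar E$. We now use the argument of [5, Theorem 1]. If $\bar L(\Theta)\ge\bar L(\Theta^*)$, then $q_\Theta=q_*$, so $\Theta$ arises by splitting true components into copies. A proper split strictly increases $\bar E$. Thus $\bar L(\Theta)\ge\bar L(\Theta^*)$ and $\bar E(\Theta)\le\bar E(\Theta^*)$ together force $\Theta=\Theta^*$.

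Fix a small $\epsilon>0$. By compactness and Eq.(10), if $\lambda_0$ is small, w.h.p. every global maximizer consists of two parts:

- a mixture $\Theta_0\in U$ with $|\Theta_0-\Theta^*|\le\epsilon$, scaled by $1-s$;
- a mixture $\Theta_1$ of the remaining components, scaled by $s\le\epsilon$.

If $s=0$, then $\Theta=\tilde\Theta$ by Lemma 2. The constants below do not depend on $\epsilon$.

*Step 2: the cost of $s>0$.* Put $\tilde D=D_{\tilde\Theta}$, $M=\max_\Omega\tilde D\ge0$, $t=|\Theta_0-\tilde\Theta|$ and $u=q_{\Theta_1}/q_{\Theta_0}\le B$. The total posterior probability of the extra components is $r=su/(1-s+su)\le2su$. With $h$ the binary entropy, the chain rule gives
$$I_\Theta=h(r)+(1-r)I_{\Theta_0}+rI_{\Theta_1}\ge I_{\Theta_0}+r\ln(1/s)-CsBW.\tag{11}$$
Here we used $h(r)\ge r\ln(1/r)$ and Eq.(6).

Let $\omega=P_Nr/s$. Since $r/s\ge u/(1+sB)\ge u-s^{\beta-1}B^\beta$ and $P_Nu=1+\int D_{\Theta_0}d\Theta_1$, we obtain
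$$E(\Theta)\ge E(\Theta_0)+\omega s\ln(1/s)-Cs,\qquad\omega\ge1-C(\zeta+\lambda+t+s^{\beta-1})\ge\tfrac12.\tag{12}$$

We use $J_\lambda(\Theta)\ge J_\lambda(\tilde\Theta)$ in two ways. First, Eq.(5) and Lemma 2 give $L(\Theta)-L(\Theta_0)\le s(M+C_1t)$ and $J_\lambda(\Theta_0)\le J_\lambda(\tilde\Theta)-c_1t^2$. Therefore
$$\lambda\omega s\ln(1/s)\le s(M+C\lambda)+C_1st-c_1t^2.\tag{13}$$
Second, Eq.(5) gives $L(\Theta)-L(\tilde\Theta)\le sM+|\int\tilde D\,d\Theta_0|$. As a function of $\Theta_0$, the last integral vanishes at $\tilde\Theta$. Its gradient there is $\nabla L(\tilde\Theta)=\lambda\nabla E(\tilde\Theta)$, and its Hessian is bounded by $C\|\tilde D\|_{C^2}$. Since also $E(\Theta_0)\ge E(\tilde\Theta)-Ct$,
$$\lambda\omega s\ln(1/s)\le s(M+C\lambda)+C\lambda t+C(\zeta+\lambda)t^2.\tag{14}$$
Using Eq.(13) if $t\ge C_1s/c_1$ and Eq.(14) otherwise, we get
$$\lambda\omega\ln(1/s)\le M+C\lambda+C\zeta s.\tag{15}$$

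Eqs.(7) and (13) also give $t\le C(s+\zeta+\lambda)$. By Eq.(12),
$$E(\Theta)-E(\Theta^*)\ge\tfrac12s\ln(1/s)-C(s+\zeta+\lambda).$$
As $s\le\epsilon$ is small, Eq.(10) and Lemma 1 now imply that w.h.p.
$$s\le C(\lambda+N^{-\gamma}\ln^2N).\tag{16}$$

*Step 3: proof of (a).* If $s>0$, Eqs.(7) and (15) give $\ln(1/s)\le C+C\zeta/\lambda$. When $\lambda\ge N^{-\gamma/2}$, the right side is at most $2C$ w.h.p., which contradicts $s\le\epsilon$. When $\lambda<N^{-\gamma/2}$, Eq.(16) makes the left side at least $c\ln N$, while the right side is $o_P(\ln N)$. Hence $s=0$ w.h.p.

*Step 4: proof of (b).* Now $\sqrt N\lambda\to0$. Expanding $D_\Theta$ at $\Theta^*$ and using Eq.(8), we have $\sqrt N\tilde D(\theta)=\sqrt NP_Nz_\theta+o_P(1)$ for each $\theta$. Eq.(7) gives tightness in $C(\Omega)$. Thus $\sqrt NM$ converges in law to $\max Z$.

If some global maximizer has $s>0$ and $\kappa>0$, then Eqs.(12), (15) and (16) give $\sqrt NM\ge\kappa/2-o_P(1)$.

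Conversely, let $\kappa\ge0$. Add to $\tilde\Theta$ one component at a maximum point of $\tilde D$, with weight $s=1/(\sqrt N\ln N)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $PB^2<\infty$, the likelihood rises by at least $sM-Cs^2$. By the identity in Eq.(11) and concavity of $h$, the entropy rises by at most $h(P_Nr)$, where $P_Nr\le s(1+M)/(1-s)$. So $J_\lambda$ rises by at least
$$sN^{-1/2}\big(\sqrt NM-\kappa/2-o_P(1)\big).$$
When this is positive, $\tilde\Theta$ is not a global maximizer. On the other hand, w.h.p. any global maximizer of order $k^*$ equals $\tilde\Theta$, because the first inequality in Eq.(10) and identifiability place it in $U$.

It remains to examine $\Psi(y)=\Pr(\max Z\le y)$. A centered Gaussian measure on $C(\Omega)$ is log-concave and charges every ball about zero [21]. Hence $\Psi$ is positive and log-concave, and so continuous, on $(0,\infty)$. By (C1), $z_\theta\ne0$ whenever $\theta$ is not a true parameter. Hence $\Psi<1$ and $\Psi(0)\le1/2$. The two bounds above give the limit $\Psi(\kappa/2)$ for $\kappa>0$, and an upper limit of at most $\Psi(0)$ for $\kappa=0$. **Q. E. D.**

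Since (C2) always holds for some $\beta$, part (a) covers Gaussian mixtures with unknown covariances on every compact convex $\Omega$. For instance, it applies to every sufficiently small constant $\lambda>0$.

## IV. The AMS Property of Gradient Learning

In this section we assume (C1) and (C3), so that $\beta=2$ and $Pe^{CW}<\infty$ for every $C$. *No constant depends on the number of fitted components.* We assume
$$0<\lambda_N\le\lambda_0,\qquad\lambda_N\sqrt N\ln N\to\infty,\tag{17}$$
and put $\Lambda=\ln(1/\lambda)$. Treating $\lambda\le N^{-1/4}$ and $\lambda>N^{-1/4}$ separately shows that $\sqrt N\lambda\Lambda\to\infty$. Thus $\zeta=o_P(\lambda\Lambda)$. All estimates below hold w.h.p., simultaneously for all mixtures.

### A. Derivatives and Stable Points

Fix $\Theta$ with positive proportions, and abbreviate $q=q_\Theta$, $I=I_\Theta$ and $D=D_\Theta$. We write
$$f_j=\alpha_jq_{\theta_j},\quad u_\theta=q_\theta/q,\quad u_j=u_{\theta_j},\quad\ell_j=\ln(1/\alpha_j),\quad H=\sum_j\alpha_j\ell_j,$$
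and $w_j=-\ln p_j-I=\ell_j-\ln u_j-I$. Along a smooth curve of mixtures, direct differentiation gives
$$\dot I=\sum_j\frac{\dot f_j}{q}w_j,\qquad
\ddot I=\sum_j\frac{\ddot f_j}{q}w_j-2\frac{\dot q}{q}\dot I+\Big(\frac{\dot q}{q}\Big)^2-\sum_j\frac{\dot f_j^2}{qf_j}.\tag{18}$$

Let $K(\theta)=P_N[(\ln u_\theta+I)u_\theta]$ and $Q(\theta)=P_N[(\ln u_\theta+I)\nabla_\theta u_\theta]$, with $\Theta$ held fixed. Then $\dot J_\lambda=\sum_j(g_j\dot\alpha_j+\alpha_jv_j^\top\dot\theta_j)$, where
$$g_j=D(\theta_j)-\lambda P_N[w_ju_j]=D(\theta_j)-\lambda\ell_jP_Nu_j+\lambda K(\theta_j),\tag{19}$$
$$v_j=\nabla D(\theta_j)-\lambda P_N[w_j\nabla u_j]=(1-\lambda\ell_j)\nabla D(\theta_j)+\lambda Q(\theta_j).\tag{20}$$
Note that $\sum_j\alpha_jg_j=0$.

Eq.(6) gives $\|D\|_{C^3}\le C$ and, by Jensen's inequality, $P_Nu_j\ge c$. From $I=\sum_j\alpha_ju_j(\ell_j-\ln u_j)$ we also get $I\le e^{CW}(1+H)$ and
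$$|w_j|\le\max_l\ell_l-\min_l\ell_l+CW,\qquad\|K\|_{C^0}+\|Q\|_{C^1}\le C(1+H).\tag{21}$$

We call $\Theta$ *stable* if $\dot J_\lambda=0$ and $\ddot J_\lambda\le0$ along every smooth curve through $\Theta$ that moves only the proportions and those $\theta_j$ that are interior to $\Omega$. At a stable point all $g_j$ vanish, and $v_j=0$ for interior $\theta_j$. Every local maximizer is stable once its zero-weight components are removed.

**Lemma 3.** At a stable point, every proportion is at least $c\lambda$. Hence $\ell_j\le C\Lambda$ and $H\le C\Lambda$.

*Proof:* Let $\alpha_j$ be the smallest proportion, and consider $\alpha_l(\tau)=(1-\tau)\alpha_l+\tau1_{\{l=j\}}$. Then $\ddot f_l=0$, $\dot q/q=u_j-1$, $\dot I=u_jw_j$, and $\sum_l\dot f_l^2/(qf_l)=1-2u_j+u_j/\alpha_j$. By Eqs.(18) and (21),
$$0\ge\ddot J_\lambda\ge c\lambda/\alpha_j-C-C\lambda\ell_j.$$
Thus $c\lambda\le C\alpha_j+C\lambda\alpha_j\ln(1/\alpha_j)$. Either $\alpha_j\ge c'\lambda$, or $\alpha_j\ln(1/\alpha_j)\ge c'$ and $\alpha_j$ exceeds a constant. **Q. E. D.**

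### B. Uniqueness of the Stable Point with High Likelihood

Assign each index $j$ to a nearest true parameter $\theta_i^*$. Let $V_i$ be the set of indices assigned to $\theta_i^*$, and put $e_j=\theta_j-\theta_i^*$ for $j\in V_i$. We measure the distance from the truth by
$$\Delta=\sum_j\alpha_j|e_j|^2+\sum_i\Big|\sum_{j\in V_i}\alpha_j-\alpha_i^*\Big|+\sum_i\Big|\sum_{j\in V_i}\alpha_je_j\Big|.$$
Taylor's formula gives
$$\Big|\int f\,d(\Theta-\Theta^*)\Big|\le C\|f\|_{C^2}\,\Delta.\tag{22}$$
The next lemma is an empirical form of the local geometry of mixtures in [22]. We prove it by polynomial interpolation, in the spirit of [23].

**Lemma 4.** Let $\Gamma^2=P_N(\sqrt{q/q_*}-1)^2$. Then $\Delta\le C\Gamma$ for every mixture.

*Proof:* The map $m$ is a bi-Lipschitz diffeomorphism on $\Omega$. So the function $\prod_i|m(\theta)-m(\theta_i^*)|^2$ vanishes at the true parameters and is at least $c|e_j|^2$ at $\theta_j$. Its integral against $\Theta-\Theta^*$ therefore controls the first sum in $\Delta$.

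By Hermite interpolation, there are polynomials in $m$ with any prescribed values and gradients at the $\theta_i^*$. Taylor's formula for these controls the other two sums, up to a multiple of the first. Hence there is a finite set of polynomials $f$ in $m$ with
$$\Delta\le C\max_f\Big|\int f\,d(\Theta-\Theta^*)\Big|.$$

By (C3), $f(\theta)=P[\varphi q_\theta/q_*]$. Let $f_N(\theta)=P_N[\varphi q_\theta/q_*]$. The uniform law of large numbers gives $\|f-f_N\|_{C^2}\to0$. By Eq.(22), we may replace $f$ by $f_N$ in the last display after doubling $C$. Finally, $\int f_N\,d(\Theta-\Theta^*)=P_N[\varphi(q/q_*-1)]$, whose absolute value is at most $C\Gamma$ by the Cauchy–Schwarz inequality. **Q. E. D.**

The following lemma says that a stable point which is moderately close to the truth is very close to it. It is related to the local sharpness inequality of Chizat [24], but it allows several fitted components to crowd around one true component in a degenerate way.

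**Lemma 5.** There is $\Delta_0>0$ such that every stable point with $\Delta\le\Delta_0$ satisfies
$$\Delta+\|D\|_{C^3}\le C(\zeta+\sigma),\qquad\sigma:=\lambda(1+H).$$

*Proof:* Let $\chi^2=P_N[(q-q_*)^2/(qq_*)]\ge\Gamma^2$. We have $D_*(\theta)-D(\theta)=P_N[q_\theta(q-q_*)/(qq_*)]$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\Delta\le C\chi,\qquad\|D\|_{C^3}\le\zeta+C\chi.\tag{23}$$
Integrating the same identity and using Eq.(22), we get
$$\chi^2=\int(D_*-D)\,d(\Theta-\Theta^*)\le C\zeta\Delta+\int D\,d(\Theta^*-\Theta).\tag{24}$$

We bound the last integral through stationarity. Eqs.(19) and (21) give $D(\theta_j)\ge-C\sigma$. Since $\sum_j\alpha_jD(\theta_j)=0$, it follows that $\sum_j\alpha_j|D(\theta_j)|\le C\sigma$. By Lemma 3, $\lambda\ell_j\le\sqrt\lambda\le1/2$ when $\lambda_0$ is small. So, for interior $\theta_j$, Eq.(20) gives
$$\nabla D(\theta_j)=-\lambda Q(\theta_j)+O(\sigma\sqrt\lambda)=O(\sigma).\tag{25}$$

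Take $\rho$ so small that the closed $\rho$-balls about the $\theta_i^*$ are disjoint and interior to $\Omega$. Call $j$ *near* if $|e_j|\le\rho$. The other indices have total weight at most $\Delta/\rho^2$. Hence the sums defining $\Delta$ remain at most $C_\rho\Delta$ when restricted to near indices. If $\Delta_0$ is small in terms of $\rho$, the near indices of $V_i$ have weight at least $\alpha_i^*/2$. Averaging over them, and using $\sum_j\alpha_j|e_j|\le\sqrt\Delta$, we find
$$|D(\theta_i^*)|+|\nabla D(\theta_i^*)|\le C\big(\sigma+\|D\|_{C^3}\sqrt\Delta\big).\tag{26}$$

For near $j\in V_i$, the trapezoidal rule and Eq.(25) give
$$\begin{aligned}D(\theta_j)-D(\theta_i^*)&=\tfrac12\big[\nabla D(\theta_i^*)+\nabla D(\theta_j)\big]^\top e_j+O(\|D\|_{C^3}|e_j|^3)\\&=\tfrac12\big[\nabla D(\theta_i^*)-\lambda Q(\theta_i^*)\big]^\top e_j+O\big(\sigma\sqrt\lambda\,|e_j|+(\sigma+\rho\|D\|_{C^3})|e_j|^2\big).\end{aligned}$$
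We multiply by $\alpha_j$ and sum. Using Eq.(26), and $D(\theta_j)\ge-C\sigma$ for the indices that are not near, we obtain
$$\int D\,d(\Theta^*-\Theta)\le C_\rho\big(\sigma+\|D\|_{C^3}\sqrt\Delta\big)\Delta+C\sigma\sqrt{\lambda\Delta}+C\rho\|D\|_{C^3}\Delta,$$
where $C$ does not depend on $\rho$. With Eqs.(23) and (24), this yields
$$\chi^2\le C_\rho(\zeta+\sigma)\chi+C\sigma\sqrt{\lambda\chi}+\big(C\rho+C_\rho\sqrt{\Delta_0}\big)\chi^2.$$
Choose $\rho$, and then $\Delta_0$, so that the last bracket is at most $1/2$. Then either $\chi\le\lambda\le\sigma$, or $\sqrt{\lambda\chi}\le\chi$ and $\chi\le C(\zeta+\sigma)$. Eq.(23) completes the proof. **Q. E. D.**

**Theorem 2.** Assume (C1) and (C3). There are $\eta,\lambda_0>0$ such that, under Eq.(17), w.h.p. $\tilde\Theta$ is the only stable point, among mixtures of all orders, with $L(\Theta)\ge L(\Theta^*)-\eta$.

*Proof:* By Lemma 2, $\tilde\Theta$ is stable and $L(\tilde\Theta)\ge L(\Theta^*)-\lambda\ln k^*$, so it qualifies when $\lambda_0$ is small. Let $\Theta$ be any point that qualifies.

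The inequality $\ln z\le z-1-(\sqrt z-1)^2$, applied to $z=q/q_*$, gives $\Gamma^2\le\eta+\zeta$. For small $\eta$, Lemma 4 gives $\Delta\le\Delta_0$. Lemmas 3 and 5 and $\zeta=o_P(\lambda\Lambda)$ then give
$$\Delta+\|D\|_{C^3}\le C\lambda\Lambda.\tag{27}$$

*Step 1: two components cannot be very close.* Let $j\ne l$ be near indices in the same $V_i$, with $\alpha_j\le\alpha_l$. Put $\xi=\theta_l-\theta_j$ and $\delta=|\xi|\ge0$. We transfer weight between them while keeping their center of mass fixed:
$$\alpha_j(\tau)=\alpha_j+\tau,\qquad\alpha_l(\tau)=\alpha_l-\tau,\qquad\theta_l(\tau)=\theta_j+\frac{\alpha_l}{\alpha_l-\tau}\,\xi.$$
At $\tau=0$ we have
$$\dot f_j=q_{\theta_j},\qquad\ddot f_j=0,\qquad\dot f_l=-q_{\theta_l}+\xi^\top\nabla q_{\theta_l},\qquad\ddot f_l=\xi^\top\nabla^2q_{\theta_l}\,\xi/\alpha_l.$$
By Taylor's formula, $|\dot q/q|\le\delta^2e^{CW}$. Therefore
$$\ddot L=P_N[\ddot q/q]-P_N(\dot q/q)^2\ge-C\|D\|_{C^2}\,\delta^2/\alpha_l-C\delta^4.$$
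In Eq.(18), every $w$ is bounded by $C(\Lambda+W)$, and the last sum is at least $u_j/\alpha_j$. Hence
$$-\ddot E\ge c/\alpha_j-C\Lambda\delta^2/\alpha_l.$$
Moreover, $\alpha_j\delta^2\le2\alpha_j|e_j|^2+2\alpha_l|e_l|^2\le2\Delta$. Stability and Eq.(27) now give
$$0\ge\alpha_j\ddot J_\lambda\ge c\lambda-C\delta^2\big(\|D\|_{C^2}+\Delta+\lambda\Lambda\big)\ge\lambda(c-C\delta^2\Lambda).$$
Thus $\delta^2\ge c/\Lambda$.

*Step 2: there are no other components.* By Step 1, for a small constant $c'$, the ball of radius $c'/\sqrt\Lambda$ about each $\theta_i^*$ contains at most one component. The components outside these balls have total weight
$$s\le C\Lambda\Delta\le C\lambda\Lambda^2.$$
Since $s$ and $\Delta$ are small, each ball contains exactly one component. Lemma 3 gives $H\le k^*+Cs\Lambda\le C$. A second application of Lemma 5 improves Eq.(27) to $\|D\|_{C^3}\le C(\zeta+\lambda)$.

Suppose that a component $j$ lies outside the balls. Then $\ell_j\ge\ln(1/s)\ge\Lambda/2$, and $g_j=0$ in Eq.(19) gives
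$$c\lambda\Lambda\le D(\theta_j)+\lambda K(\theta_j)\le C(\zeta+\lambda).$$
This fails w.h.p. when $\lambda_0$ is small, because $\zeta=o_P(\lambda\Lambda)$. So $\Theta$ has order $k^*$. It lies in $U$ by Eq.(27) and is stationary, so it equals $\tilde\Theta$. **Q. E. D.**

The gap $\eta$ does not shrink with $N$ or with the number of components. For every $k\ge k^*$, a global maximizer is stable and satisfies the first inequality in Eq.(10). Hence, under (C3), $\tilde\Theta$ is w.h.p. the global maximizer over all finite mixtures, with no bound on the order. Theorem 1(b) shows that the condition $\lambda_N\sqrt N\ln N\to\infty$ in Theorem 2 cannot be weakened.

### C. Gradient Learning from a Random Start

We consider the learning rule
$$\dot\alpha_j=\alpha_jg_j,\qquad\dot\theta_{jn}=(R^2-\theta_{jn}^2)\frac{\partial J_\lambda}{\partial\theta_{jn}},\qquad j\le k,\ n\le d.\tag{28}$$
The first equation is the natural gradient rule on the simplex. In the second, $\partial J_\lambda/\partial\theta_j=\alpha_jv_j$, and the factor $R^2-\theta_{jn}^2$ keeps $\theta_j$ inside $\Omega$.

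The start does not use the data. The $\theta_j(0)$ are uniform on $\Omega$, the $\alpha_j(0)$ are proportional to uniform variables on $[1,2]$, and all these draws are independent.

**Theorem 3.** Assume (C1) and (C3). There are $\lambda_0,c_0>0$ and $k_0$ such that, under Eq.(17), w.h.p. the sample has the following property. For every $k$ with $k_0\le k\le e^{c_0/\lambda_N}$, with probability at least $1-k^*e^{-c_0k}$ over the start, the solution of Eq.(28) converges. Exactly $k-k^*$ mixing proportions tend to zero, and the remaining components tend to $\tilde\Theta$.

*Proof:* *Step 1: the likelihood becomes high.* We use the relative entropy argument of mirror descent, which was applied to particle methods in [24].

Let $\mathrm{osc}=\max_j\ell_j-\min_j\ell_j$. By Eqs.(19)–(21),
$$|g_j-D(\theta_j)|\le C\lambda(1+\mathrm{osc}),\qquad|g_j|+|v_j|\le C(1+\mathrm{osc}).$$
Since $\dot\ell_j=-g_j$ and $\mathrm{osc}(0)\le\ln2$, Gronwall's inequality gives $1+\mathrm{osc}(\tau)\le2e^{C\tau}$. So the solution exists for all time, with positive proportions and interior parameters. Also $\alpha_j\le e^{\mathrm{osc}}/k$. On a fixed interval $[0,\tau_1]$, each $\theta_j$ therefore moves by at most $C(\tau_1)/k$.

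Choose disjoint balls in $\Omega$, of equal radius and centered at the $\theta_i^*$, on which every $D_\Theta$ varies by at most $\eta/8$. Let each occupy a fraction $2\nu$ of the volume of $\Omega$. By Chernoff's bound, except with probability $k^*e^{-\nu k/4}$, the $i$-th ball contains $n_i\ge\nu k$ of the $\theta_j(0)$ for every $i$. Put $\alpha_j^\circ=\alpha_i^*/n_i$ for those indices, and $\alpha_j^\circ=0$ otherwise. Then
$$\Phi(\tau)=\sum_j\alpha_j^\circ\ln\frac{\alpha_j^\circ}{\alpha_j(\tau)}\ge0,\qquad\Phi(0)\le\ln(2/\nu).$$

Set $\tau_1=8\ln(2/\nu)/\eta$. If $k_0$ is large and $\lambda_0$ is small, Eq.(5) gives, on $[0,\tau_1]$,
$$-\dot\Phi=\sum_j\alpha_j^\circ g_j\ge\int D\,d\Theta^*-\frac\eta8-C(\tau_1)\Big(\frac1k+\lambda\Big)\ge L(\Theta^*)-L(\Theta(\tau))-\frac\eta4.$$
As $\Phi$ stays nonnegative, $L(\Theta(\tau))\ge L(\Theta^*)-\eta/2$ at some $\tau\le\tau_1$. The function $J_\lambda$ is nondecreasing along Eq.(28), and $0\le E\le\ln k$. Taking $c_0=\min(\eta/2,\nu/4)$, we have at all later times
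$$L\ge J_\lambda\ge L(\Theta^*)-\eta/2-\lambda\ln k\ge L(\Theta^*)-\eta.\tag{29}$$

*Step 2: the solution converges.* Substitute $\alpha_j=a_j^2/|a|^2$ and $\theta_{jn}=R\sin\phi_{jn}$. Then $\partial J_\lambda/\partial a_j=2a_jg_j/|a|^2$. The Euclidean gradient flow of $J_\lambda$ in $(a,\phi)$ preserves $|a|$, and on $|a|=2$ it is exactly Eq.(28).

Consider the bounded open set where $a_j>0$, $1<|a|<3$ and $|\phi_{jn}|<\pi/2$. On it, $J_\lambda$ is smooth and bounded. It is built from arithmetic operations, logarithms and analytic functions restricted to a compact box, so it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [25]. Kurdyka's theorem [26, Theorem 2] states that the gradient trajectories of a positive definable $C^1$ function on a bounded open set have finite length. Applied to a constant minus $J_\lambda$, it shows that the solution converges.

*Step 3: almost surely the limit is stable.* We use the center-stable manifold argument of [27]. The entropy is not twice differentiable at zero weights, so we first change coordinates.

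Let $\mathcal Z$ be the set of indices whose limiting weight is zero. For $j\in\mathcal Z$, write $a_j=e^{-1/y_j}$ when $y_j>0$, and set $a_j=0$ when $y_j\le0$. The set $|a|=2$ is still a smooth manifold near the limit. On it $\ell_j=2/y_j+\ln4$, so $\alpha_j$ and $\alpha_j\ell_j$ extend by zero to smooth functions of $y_j$. By Eq.(19),
$$\dot y_j=\tfrac12y_j^2g_j=-\lambda y_jP_Nu_j+\tfrac12y_j^2\big[D(\theta_j)+\lambda K(\theta_j)-\lambda(\ln4)P_Nu_j\big].$$
By Eqs.(19) and (20), the other equations depend on $y_j$ only through $\alpha_j$ and $\alpha_j\ell_j$. Hence the vector field is smooth in a full neighborhood of the limit, and the limit is an equilibrium.

The submanifold on which $y_j=0$ and $\phi_j$ equals its limit, for all $j\in\mathcal Z$, is invariant. On it the field is the gradient of $J_\lambda$ for the surviving components. Suppose that these components do not form a stable point. A curve with $\ddot J_\lambda>0$ then lifts smoothly to $(a,\phi)$, since it moves only positive proportions and interior parameters. So the linearized field has a positive eigenvalue.

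By the center-stable manifold theorem [28, Theorem III.7], such an equilibrium has a neighborhood $O$ with the following property: the points whose forward orbits stay in $O$ lie in a $C^1$ submanifold of positive codimension. For each $\mathcal Z$, countably many such neighborhoods cover all these equilibria. A solution converging to one of them lies in one of countably many null sets at some integer time. In the interior, the flow maps are diffeomorphisms onto their images, so the corresponding starts form a null set. The law of the start is absolutely continuous.

Thus, almost surely, the surviving components form a stable point. By Eq.(29) and Theorem 2, this point is $\tilde\Theta$. **Q. E. D.**

The extra components eventually disappear very quickly. For each of them, Eq.(19) gives $\dot\ell_j=\lambda\ell_jP_Nu_j+O(1)$ as $\ell_j\to\infty$. Its proportion therefore decays doubly exponentially in the learning time.

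## V. Deviation Error of the Regularized Harmony Estimates

The preceding results require $\lambda_N$ to be large enough, while accurate estimation requires it to be small. We call estimates $\hat\Theta_N$ of order $k^*$ *efficient* if, after relabeling, $\sqrt N(\hat\Theta_N-\Theta^*)$ converges in law to the centered normal distribution with covariance $F^{-1}$. This is the limit law of the maximum likelihood estimates when $k^*$ is known. Together with correct selection, it is the analogue of the oracle property of [29].

**Theorem 4.** Assume (C1) and $k^*\ge2$.

(a) We have $b\ne0$. If $\lambda_N\to0$, then
$$\tilde\Theta-\Theta^*=F^{-1}P_NS-\lambda_NF^{-1}b+o_P(N^{-1/2}+\lambda_N).\tag{30}$$

(b) Assume also (C2) with $\beta=2$, fix $k>k^*$, and let $\lambda_N\ge0$ be any sequence. The global maximizers of $J_{\lambda_N}$ have order $k^*$ w.h.p. and are efficient if and only if
$$\lambda_N\sqrt N\ln N\to\infty\qquad\text{and}\qquad\lambda_N\sqrt N\to0.\tag{31}$$

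*Proof:* (a) For $\tau$ near 1, let $\theta_i(\tau)=\tau\theta_i^*$, and let $\alpha_i(\tau)$ be proportional to $(\alpha_i^*)^\tau\exp\{A(\tau\theta_i^*)-\tau A(\theta_i^*)\}$. Along this curve the posterior probabilities are proportional to $p_i^\tau$, where the $p_i$ are the true ones. At $\tau=1$, the derivative of their entropy is
$$-\Big[\sum_ip_i\ln^2p_i-\Big(\sum_ip_i\ln p_i\Big)^2\Big].$$
This is negative unless all $p_i(x)$ are equal, which by (C1) cannot hold almost everywhere. Hence $b\ne0$. Eq.(30) follows from Eqs.(7) and (8).

(b) Eq.(31) is sufficient by Theorem 1(a) and Eq.(30). Conversely, suppose that the maximizers have order $k^*$ w.h.p. and are efficient. They are then consistent and stationary, so Eq.(8) applies. Since $b\ne0$, it shows that $\sqrt N\lambda_N$ is bounded. Along a subsequence with $\sqrt N\lambda_N\to\kappa'$, the limit law has mean $-\kappa'F^{-1}b$, so $\kappa'=0$. Finally, if $\lambda_N\sqrt N\ln N$ had a finite limit along a subsequence, Theorem 1(b) would contradict AMS. **Q. E. D.**

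For example, $\lambda_N=(N\ln N)^{-1/2}$ satisfies Eq.(31) and does not involve the unknown mixture. With this choice and under (C3), the limit reached by gradient learning in Theorem 3 is efficient. In contrast, Eq.(8) shows that for $k^*\ge2$ the stationary points of the original harmony function, with $\lambda=1$, cannot converge to $\Theta^*$.

The range in Eq.(31) is nonempty only because of the logarithm in the entropy. Ma [5, Theorem 2] compares the entropy with an average overlap measure built from the products $p_ip_j$. The comparison leaves a remainder, because $-p\ln p$ is not $O(p(1-p))$ near zero. That difference is essential here.

To see this, replace $I_\Theta$ in Eq.(3) by the overlap $\sum_jp_j(1-p_j)$. Lemma 2 is unchanged. Along the curve in the proof of (a), the overlap has derivative $-2\,\mathrm{Cov}_{i\sim p}(p_i,\ln p_i)$, which is again negative unless the $p_i$ are equal. So efficiency still requires $\sqrt N\lambda_N\to0$. However, a new component with posterior probability $r$ raises the overlap by at most $2r$. Step 4 in the proof of Theorem 1 then applies with $\kappa=0$ and gives $\limsup\Pr(\mathcal A_N)\le1/2$. With the overlap as penalty, no sequence $\lambda_N$ gives both AMS and efficiency.

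## VI. Conclusions

We have shown that a small entropy term produces AMS at any overlap of the true components. For Gaussian components with known covariance and for Poisson components, the regularized harmony function has only one local maximum of high likelihood among mixtures of all orders, and gradient learning from a sufficiently large random start finds it. Under the finite variance condition, the threshold for global maximization is $\lambda_N\asymp1/(\sqrt N\ln N)$. For $k^*\ge2$, AMS and efficiency coexist exactly between this threshold and $1/\sqrt N$.

These results concern a fixed true mixture and a compact parameter set, and their constants depend on both. The learning theorem is in continuous time, with $\lambda$ fixed during a run. It gives no bound on the running time, and $k_0$ may grow exponentially with the dimension. For Gaussians with unknown covariances we have treated only the global maximizer. Whether Theorems 2 and 3 have analogues in that case remains open.
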